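\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{How many genes does ASTRAL need? A short proof by exchanging labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASTRAL estimates a species tree from unrooted gene tree topologies that disagree because of incomplete lineage sorting. Shekhar, Roch and Mirarab proved that, for $n$ species and a small shortest branch length $f$, on the order of $f^{-2}\log n$ genes are sufficient for its exact version, and are necessary in the worst case. We derive both directions from one elementary identity, which compares a sample with the sample obtained by exchanging two species labels. No concentration theorem, normal approximation or binomial estimate is needed. The resulting bounds have better constants and hold for every $f>0$. The lower bound makes no use of the quartet score, so it extends to every method that reads only gene tree topologies.
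\end{abstract}

\section{Introduction}

Different regions of a genome can have different genealogies, and these gene trees need not agree with the species tree. One cause is incomplete lineage sorting, which is described by the multispecies coalescent (MSC)~\cite{RY}. In this model one lineage starts at each leaf of a rooted binary species tree and moves toward the root. Any two lineages in the same branch merge at rate one, and merging continues above the root until one lineage remains. Different genes are independent.

ASTRAL~\cite{astral} summarizes the gene trees through their quartets, that is, their restrictions to four leaves. A candidate unrooted binary tree earns one point for each gene tree and each quartet on which the two agree. The exact version, ASTRAL*, outputs a candidate with the most points. As in~\cite{SRM}, ties are broken uniformly at random.

Shekhar, Roch and Mirarab~\cite{SRM} showed that the number of genes needed by ASTRAL* has order $f^{-2}\log n$. Their upper bound uses Hoeffding's inequality to confine the quartet frequencies to windows around their means. Most of their work goes into the lower bounds. For four species they split the range of sample sizes in two and apply the Berry--Esseen theorem. For the factor $\log n$ they construct a tree with many three-leaf clades and condition on coalescence above each clade. They then bound a binomial tail from below by summing Stirling-type estimates, and translate that tail event into a failure of the quartet score.

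Finer results are known for the decay of the error as the number of genes grows. Roch~\cite{Roch} computed the exponential rate for plurality voting on three taxa; it is $-\log B$ in the notation below. Chan, Li and Scornavacca~\cite{CLS} obtained large-sample asymptotics for quartet methods, together with improved sample complexity bounds.

Here we prove all the sample complexity theorems of~\cite{SRM} from a single identity. We keep their union bound over quartets and their hard species tree. The other ideas are classical. The two-sided comparison of a testing error with the Bhattacharyya coefficient can be found in Kailath~\cite{Kailath}, and averaging over a cube of hypotheses goes back to Assouad~\cite{Assouad}. The equivalent Hellinger distance was used for phylogenetic lower bounds by Steel and Sz\'ekely~\cite{SS}, by Fischer and Steel~\cite{FS}, who also compare two labelings of a four-leaf tree, and under the MSC by Mossel and Roch~\cite{MR}. Our contribution is to show that, together with the label symmetry of ASTRAL*, these ideas replace all the remaining estimates in~\cite{SRM}. Each inequality we need is proved in place.

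\section{Theoretical bounds}

This section states the results, numbered as in~\cite{SRM} for ease of comparison. The proofs are in Appendix~\ref{app}.

The species tree has $n\ge4$ leaves, and $f>0$ is the length of its shortest unrooted branch in coalescent units. The input consists of $m\ge1$ independent, error-free, unrooted gene tree topologies drawn from the MSC. We write $E$ for the event that the output of ASTRAL* differs from the unrooted species tree topology.

We assume two standard facts. First, an unrooted binary tree is determined by its quartet topologies~\cite{SempleSteel}. Second, suppose that a quartet has a middle path of length $d$ in the species tree, so that $d\ge f$. Then a gene tree displays the species tree topology of that quartet with probability $p$, and each of the two other topologies with probability $r$, where~\cite{ADR}
\begin{equation}\label{eq:pr}
p=1-\tfrac23e^{-d},\qquad r=\tfrac13e^{-d}.
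\end{equation}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
For every species tree and every $\epsilon\in(0,1)$, we have $P(E)\le\epsilon$ whenever
\[
m\ \ge\ \frac{2}{(1-e^{-f})^2}\,\log\frac{2\binom n4}{\epsilon}.
\]
\end{theorem}

\begin{remark}
The bound in~\cite{SRM} has $9/2$ in place of the leading $2$ and $4\binom n4$ in place of $2\binom n4$, and it assumes $f<\log\sqrt2$.
\end{remark}

The reason is that a quartet sample which favors a wrong topology becomes more likely when that topology and the true one are exchanged. Its probability is therefore at most the geometric mean of the two probabilities, and these geometric means can be summed exactly.

\subsection{Lower bounds}

\subsubsection{Four species}

For $\epsilon\in[0,1/2)$, put $d_\epsilon=(1-2\epsilon)^2/8$.

\begin{theorem}\label{thm:four}
Let $\epsilon\in[0,1/2)$. On every four-leaf species tree whose unrooted internal branch has length $f$, we have $P(E)\ge\epsilon$ for all $m\le d_\epsilon/f^2$.
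\end{theorem}

\subsubsection{Any number of species}

The same error level can be forced for each $n$.

\begin{claim}\label{claim}
Let $\epsilon\in[0,1/2)$, $n\ge4$ and $f>0$. Some species tree with $n$ leaves and shortest branch length $f$ has $P(E)\ge\epsilon$ for all $m\le d_\epsilon/f^2$.
\end{claim}

For large $n$ we gain the factor $\log n$, and the error probability approaches one.

\begin{theorem}\label{thm:lower}
Given $\rho,a\in(0,1)$, there is an $n_0$ with the following property. For all $n\ge n_0$ and all $f>0$, some species tree with $n$ leaves and shortest branch length $f$ has
\[
P(E)\ge1-\rho\qquad\text{for all}\qquad m\le\frac a2\,\frac{\log n}{f^2}.
\]
\end{theorem}

\begin{remark}
The bound in~\cite{SRM} has $a/5$ in place of $a/2$, and it assumes that $f$ is sufficiently small.
\end{remark}

All three statements follow by substituting values into Lemma~\ref{lem}. The lemma uses a tree with $k=\lfloor n/3\rfloor$ three-leaf clades. Exchanging two labels in any subset of the clades gives $2^k$ different trees, on which ASTRAL* has the same success probability. These $2^k$ probabilities add up to at most a sum that factors over the clades, and the Cauchy--Schwarz inequality bounds each factor.

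\subsection{Summary of results}

Fix an error level in $(0,1)$. For $f\le1$ and large $n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case number of genes required by ASTRAL* is $\Theta(f^{-2}\log n)$. Both directions come from identity~\eqref{eq:id} below: the upper bound by a termwise comparison, and the lower bound by Cauchy--Schwarz.

\section{Discussion}

\subsection{Other summary methods}

The only property of ASTRAL* used in Lemma~\ref{lem} is \emph{label symmetry}: permuting the species labels in the input permutes the distribution of the output in the same way. Any method based on unrooted gene tree topologies can be made label symmetric, by applying a uniformly random permutation to the labels, running the method, and undoing the permutation. The success probability of the new method on a species tree is the average success probability of the old one over the $n!$ relabelings of that tree.

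Hence, for every such method and each $m$ in the range of Theorem~\ref{thm:lower}, some relabeling of our tree gives error probability at least $1-\rho$. The order $f^{-2}\log n$ is therefore the best possible for this kind of data, a point left open in~\cite{SRM}.

\subsection{Constrained versions of ASTRAL}

Theorem~\ref{thm:upper} concerns the exact optimizer. The constrained versions also need their search space to contain the species tree. Bounds for that separate problem are given in~\cite{UWR,McNulty}.

\appendix

\section{Proofs}\label{app}

\subsection{Notation and definitions}

Number the three topologies of a quartet $1,2,3$, with $1$ the one in the species tree. On this quartet the $m$ gene trees give a word $y\in\{1,2,3\}^m$. If $n_i(y)$ counts the letter $i$, then by~\eqref{eq:pr} the word has probability
\[
\pi(y)=p^{\,n_1(y)}\,r^{\,n_2(y)+n_3(y)}.
\]
Let $\bar y$ be $y$ with the letters $1$ and $2$ exchanged, and put $B=2\sqrt{pr}+r$. Expanding $(\sqrt{pr}+\sqrt{rp}+\sqrt{rr})^m$ gives
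\begin{equation}\label{eq:id}
\sum_y\sqrt{\pi(y)\,\pi(\bar y)}=B^m.
\end{equation}
Write $\theta=p-r=1-e^{-d}$. Since $p+2r=1$, we have $1-B=(\sqrt p-\sqrt r)^2=\theta^2/(\sqrt p+\sqrt r)^2$. As $r\le p$, the denominator lies between $p+2r=1$ and $2(p+r)\le2$. Therefore
\begin{equation}\label{eq:B}
1-\theta^2\le B\le1-\theta^2/2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Fix a quartet. If $n_1(y)\le n_2(y)$, then $\pi(y)\le\pi(\bar y)$, and so $\pi(y)\le\sqrt{\pi(y)\pi(\bar y)}$. Summing over these words and using \eqref{eq:id}, \eqref{eq:B} and $d\ge f$, we get
\[
P(n_1\le n_2)\le B^m\le e^{-m(1-e^{-f})^2/2}.
\]
The same holds with $n_3$ in place of $n_2$. If $n_1>\max\{n_2,n_3\}$ on every quartet, the species tree has a strictly higher score than any other tree. Hence
\[
P(E)\le2\binom n4e^{-m(1-e^{-f})^2/2}\le\epsilon.\qedhere
\]
\end{proof}

\subsection{A common lemma for the lower bounds}

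\begin{lemma}\label{lem}
Let $n\ge4$ and $f,M,\eta>0$, and put $k=\lfloor n/3\rfloor$. There is a species tree with $n$ leaves and shortest branch length $f$ such that, for every $m\le M$,
\[
1-P(E)\le\left(\frac{1+\sqrt{1-e^{-2mf^2}}}{2}\right)^{k}+\eta.
\]
\end{lemma}

\begin{proof}
Form $k$ rooted triplets $((u_j,v_j),w_j)$, and join them and the remaining $n-3k$ leaves by any rooted binary tree. Give the branch above each pair $(u_j,v_j)$ length $f$, and give every other branch length $g>f$. Let $T$ be the unrooted topology. We first take $g=\infty$, meaning that all lineages in a long branch merge before leaving it.

A gene tree is then $T$ with each triplet resolved independently. The lineages of $u_j$ and $v_j$ merge in the short branch with probability $1-e^{-f}$, and otherwise the three resolutions are equally likely. So the first pair to merge is $u_jv_j$, $u_jw_j$ or $v_jw_j$ with probabilities $p,r,r$, where $d=f$. Code these outcomes as $1,2,3$. The whole sample is now a list of $k$ words $x=(x_1,\dots,x_k)$, and it has probability $\Pi(x)=\prod_j\pi(x_j)$.

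\medskip\noindent\textbf{Step 1: exchanging labels.}
For $J\subseteq\{1,\dots,k\}$, let $x^J$ and $T^J$ be the results of exchanging the labels $v_j$ and $w_j$ for all $j\in J$. In the sample, this replaces $x_j$ by $\bar x_j$ for $j\in J$. The $2^k$ trees $T^J$ are distinct, as one sees by restricting them to a triplet and any fourth leaf.

Let $A(T'\mid x)$ be the probability that ASTRAL* outputs $T'$ on input $x$, and let $s=\sum_x\Pi(x)A(T\mid x)$ be its success probability. Label symmetry gives $A(T\mid x^J)=A(T^J\mid x)$. Substituting $x^J$ for $x$, we find $s=\sum_x\Pi(x^J)A(T^J\mid x)$ for every $J$. Now sum over $J$ and use $\sum_JA(T^J\mid x)\le1$:
\[
2^ks\le\sum_x\max_J\Pi(x^J)=\sum_x\prod_{j=1}^k\max\{\pi(x_j),\pi(\bar x_j)\}=(2\mu)^k,
\]
where $2\mu=\sum_y\max\{\pi(y),\pi(\bar y)\}$. Thus $s\le\mu^k$.

\medskip\noindent\textbf{Step 2: Cauchy--Schwarz.}
Since $\sum_y(\pi(y)+\pi(\bar y))=2$, we have $\sum_y\min\{\pi(y),\pi(\bar y)\}=2-2\mu$. Each term of~\eqref{eq:id} is the square root of a maximum times the corresponding minimum, so
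\begin{equation}\label{eq:cs}
B^{2m}\le2\mu\,(2-2\mu)=1-(2\mu-1)^2.
\end{equation}
Hence $\mu\le\frac12(1+\sqrt{1-B^{2m}})$. Moreover $B\ge1-\theta^2\ge e^{-f^2}$. The first inequality is~\eqref{eq:B}. The second holds because $-\log(1-\theta^2)$, as a function of $f$, vanishes at $0$ and has derivative $2\theta/(1+\theta)\le2f$. This proves the bound for $g=\infty$, without the term $\eta$.

\medskip\noindent\textbf{Step 3: finite branches.}
In the process with $g=\infty$, let $\tau$ be the longest time that the lineages in a long branch take to merge, over all long branches and the first $\lceil M\rceil$ genes. It is almost surely finite, so we can choose a finite $g>f$ with $P(\tau\ge g)\le\eta$. Run the MSC for this $g$ with the same coalescent clocks in each branch. When $\tau<g$, the two processes give the same gene tree topologies. So for every $m\le M$ the success probability changes by at most $\eta$.
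\end{proof}

\subsection{Proofs of Theorem~\ref{thm:four} and Claim~\ref{claim}}

\begin{proof}
Put $\gamma=\frac12-\epsilon$, so that $d_\epsilon=\gamma^2/2$. Apply Lemma~\ref{lem} with $M=d_\epsilon/f^2$ and $\eta=\gamma/2$. Since $k\ge1$ and $1-e^{-2mf^2}\le2mf^2\le\gamma^2$,
\[
1-P(E)\le\frac{1+\gamma}2+\frac\gamma2=1-\epsilon.
\]
This is the claim. For $n=4$, by~\eqref{eq:pr}, $P(E)$ depends only on $m$ and the internal branch length, so the theorem follows too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Apply Lemma~\ref{lem} with $M=a\log n/(2f^2)$ and $\eta=\rho/2$. For $m\le M$ we have $e^{-2mf^2}\ge n^{-a}$. Using $\sqrt{1-z}\le1-z/2$, we obtain
\[
1-P(E)\le\left(1-\frac{1}{4n^a}\right)^{k}+\frac\rho2\le\exp\left(-\frac{\lfloor n/3\rfloor}{4n^a}\right)+\frac\rho2.
\]
Since $a<1$, this is at most $\rho$ for all $n\ge n_0(a,\rho)$.
\end{proof}

\begin{remark}
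For $f\le1$, Theorem~\ref{thm:lower} also holds under any other rule for breaking ties. Take $g=\infty$. The trees $T$ and $T^{\{j\}}$ differ only on the quartets that contain all of triplet $j$, so $T^{\{j\}}$ has a strictly higher score than $T$ when $n_1(x_j)<n_2(x_j)$. For words of length $m-1$, inequality~\eqref{eq:cs} gives
\[
P(n_1\le n_2)\ge\tfrac12\sum_y\min\{\pi(y),\pi(\bar y)\}=1-\mu\ge\tfrac14B^{2(m-1)}\ge\tfrac14n^{-a}.
\]
The last letter is $2$ with probability $r\ge1/9$, and it then makes the inequality between the counts strict. So $T$ has maximal score with probability at most $(1-n^{-a}/36)^k$, which tends to zero. Step~3 applies unchanged.
\end{remark}

\end{document}
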